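# Sample average approximation for multistage stochastic complementarity problems: a sharp moment threshold for convergence uniformly in the number of stages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conditional sampling for multistage stochastic nonlinear complementarity problems in which only adjacent stages interact. The mappings are strongly monotone and Lipschitz continuous along each scenario, and the $L^p$ norms of their normalized random condition number are bounded by a given nondecreasing sequence $m_p\ge 20$. We prove that the mean first-stage error tends to zero uniformly over this class, with the number of stages $T$ unrestricted, if and only if Carleman's condition $\sum_p 1/m_p=\infty$ holds. For gradient mappings the exact condition is $\sum_p 1/\sqrt{m_p}=\infty$. When the condition holds, a number of scenarios independent of $T$ gives any prescribed accuracy. When it fails, a certain fixed accuracy requires superexponentially many scenarios in $T$, even for scalar affine problems with finite support. Near the threshold, the uniform rate can be a small power of the sample size or of its logarithm.

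**Keywords** Multistage · Stochastic complementarity problems · Sample average approximation · Lower bounds · Carleman's condition

**Mathematics Subject Classification** 90C15 · 90C33

## 1 Introduction

Multistage stochastic complementarity problems describe optimal plans and equilibria when information arrives over time [8]. They are usually discretized by sample average approximation (SAA) with conditional sampling, which draws successors at every node of a scenario tree. The number of scenarios is the product of the sample sizes. It therefore matters whether the sample sizes can be chosen independently of the horizon, and whether the tree can stop branching at distant stages.

In [3], Chen, Shapiro and Sun established exponential convergence of SAA for two-stage generalized equations. In [5], Jiang, Sun and Zhou considered multistage stochastic nonlinear complementarity problems (SNCPs) with coupling between adjacent stages and with *random* moduli of strong monotonicity and Lipschitz continuity. They proved almost sure convergence for three stages, assuming compactness and the integrability of a product of ratios of the moduli. They indicated that the argument extends to more stages and asked for the rate of convergence. Jiang and Sun [4] later obtained polynomial rates in the sample sizes for multistage variational inequalities. For stochastic programs, upper and lower sample size bounds are due to Shapiro [10] and Reaiche [7]; see [9] for recent results on nested expectations. These works treat a given number of stages.

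Bounds independent of the horizon are known from sensitivity analysis. In [11], Shin, Na and Anitescu showed that the influence of distant stages decays exponentially in linear-quadratic problems with finite support. Their regularity constants are deterministic bounds that hold almost surely. To our knowledge, it has not been determined how far such bounds can be replaced by moment conditions of the kind used in [5].

We settle this question for problems whose normalized condition number $\kappa$, defined in Assumption 1, satisfies $\|\kappa\|_p\le m_p$ for all $p$. Put $\nu=1$ for general mappings and $\nu=2$ for gradient mappings. The contributions are as follows.

- We bound the mean first-stage SAA error independently of the horizon and the dimension, without compactness (Theorem 2). The bound can be made arbitrarily small if $\sum_p m_p^{-1/\nu}=\infty$.
- If this series converges, we construct problems on which no fixed sample size per node works for all horizons (Theorem 3). Thus the condition is exact (Theorem 5), and uniform bounds on all moments of $\kappa$ need not suffice.
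- We give a lower bound on the uniform rate (Theorem 4). It identifies regimes with slow polynomial and logarithmic rates, up to constant factors in the exponents (Corollary 1).

For instance, the moment growth $m_p=20p^{1/a}$ of a Weibull law with shape $a$ gives uniform convergence exactly when $a\ge1$ in general, and exactly when $a\ge 1/2$ for gradient mappings. Lognormal moment growth fails in both cases.

The two series have the form of Carleman's criteria for the Hamburger and Stieltjes moment problems [2, 12], whose counterpart for linear operators is Nussbaum's theorem on quasi-analytic vectors [6]. Our upper bound uses exponential weights in the manner of Agmon [1]. The weights must be nonanticipative although $\kappa$ depends on the whole scenario, and we construct them from a martingale. Our examples realize, on a sequence of rare events, Stieltjes' observation that a continued fraction with summable positive coefficients does not converge [13].

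Section 2 gives the model and a truncation estimate. Section 3 proves the upper bound, Section 4 contains the examples, and Section 5 concludes.

## 2 Models and properties of multistage SNCPs

### 2.1 Models

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\mathcal L$ for the random vectors with all moments finite.

Let $\xi=(\xi_1,\dots,\xi_T)$, $T\ge2$, be a process of random vectors with $\xi_1$ deterministic. Put $\xi_{[t]}=(\xi_1,\dots,\xi_t)$ and $\xi_{[T+1]}=\xi$. Consider a measurable mapping
$$\Lambda(x,\xi)=(\Phi_1(x,\xi),\dots,\Phi_T(x,\xi))\in\mathbb R^{nT},\qquad x=(x_1,\dots,x_T)\in\mathbb R^{nT},$$
where $\Phi_t$ depends only on $(x_{t-1},x_t,x_{t+1},\xi_{[t+1]})$, with $x_0=x_{T+1}=0$. The multistage SNCP asks for $x_t=x_t(\xi_{[t]})\in\mathcal L$ such that
$$0\le x_t\perp \mathbb E[\Phi_t(x,\xi)\mid \xi_{[t]}]\ge0,\qquad t=1,\dots,T. \tag{1}$$
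This is model (2) of [5] once the history is included in $\xi_{t+1}$.

**Assumption 1** *There are measurable functions $0<\eta(\xi)\le1\le L(\xi)$ such that, almost surely, for all $x,y$ and $t$,*
$$\langle\Lambda(x,\xi)-\Lambda(y,\xi),x-y\rangle\ge\eta|x-y|^2,$$
$$|\Lambda(x,\xi)-\Lambda(y,\xi)|\le L|x-y|,\qquad |\Phi_t(0,\xi)|\le L.$$

We call $\kappa=L/\eta$ the normalized condition number. The normalization can always be arranged by decreasing $\eta$ and increasing $L$.

Fix a sequence $20\le m_1\le m_2\le\cdots$ of finite numbers. The constant 20 only leaves room for the examples. Let $\mathcal C_1$ be the class of all problems (1), with arbitrary $T$ and $n$, that satisfy Assumption 1 and
$$\|\kappa\|_p\le m_p,\qquad p=1,2,\dots. \tag{2}$$
Let $\mathcal C_2$ be the subclass in which $\Lambda(\cdot,\xi)$ is the gradient of a twice continuously differentiable function. In that case (1) is the optimality system of a convex stochastic program. Throughout, $\nu\in\{1,2\}$ indexes the class, and
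$$S(H)=\sum_{p=1}^H m_p^{-1/\nu}.$$
The letter $C$ denotes constants depending only on $m_8$.

Conditional sampling with sizes $N_1,\dots,N_{T-1}$ gives each stage-$t$ node $N_t$ children, drawn independently from the conditional law of $\xi_{t+1}$ given the history of that node. The SAA problem is (1) on this tree, with conditional expectations replaced by averages over children. We denote its first-stage solution by $\tilde x_1$, and that of (1) by $x_1^*$.

### 2.2 Solvability

To treat both problems at once, we allow any filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$ and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. A *filtered problem* asks for an adapted $x\in\mathcal L$ with $0\le x_t\perp\mathbb E_t\Phi_t(x)\ge0$ for all $t$. Here $\Lambda$ is any random mapping with adjacent coupling that satisfies Assumption 1 and (2), and has the gradient property if $\nu=2$. The field $\mathcal F_1$ need not be trivial, and $\Lambda$ need not be $\mathcal F_T$-measurable.

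Define
$$\mathbb E^\eta X=\mathbb E[\eta X],\qquad \mathbb E^\eta_tX=\frac{\mathbb E_t[\eta X]}{\mathbb E_t\eta},\qquad \kappa_t=(\mathbb E_t^\eta\kappa^4)^{1/4},\qquad \kappa_*=\max_t\kappa_t .$$
The first two operators are the integral and the conditional expectation for the measure $\eta\,d\mathbb P$, whose mass is at most one. We have $\kappa_t\ge1$. Since $1/\mathbb E_t\eta\le\mathbb E_t\kappa$, both $1/\mathbb E_t\eta$ and $\kappa_t$ belong to $\mathcal L$. Doob's inequality gives
$$\mathbb E^\eta\kappa_*^{4k}\le 4m_{4k}^{4k},\qquad k=2,3,\dots. \tag{3}$$
We also use the elementary implication
$$0\le u\perp F\ge0,\quad 0\le u'\perp F'\ge0\quad\Longrightarrow\quad\langle u-u',F-F'\rangle\le0. \tag{4}$$

**Proposition 1** *A filtered problem has a unique solution $x$. It satisfies $\mathbb E^\eta|x|^2\le Tm_2^2$ and $|x|\le T^3\kappa_*^T$.*

*Proof* For any $x,x'$ and $d=x-x'$, Assumption 1 and adjacent coupling give
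$$\sum_{s\ge t}\langle d_s,\Phi_s(x)-\Phi_s(x')\rangle\ge\eta\sum_{s\ge t}|d_s|^2-L|d_{t-1}||d_t|. \tag{5}$$
Consider the problem formed by stages $t,\dots,T$, with an $\mathcal F_{t-1}$-measurable input $x_{t-1}=z\in\mathcal L$ ($z=0$ if $t=1$). For solutions with inputs $z$ and $z'$, (4) and (5) yield
$$\mathbb E_t^\eta\sum_{s\ge t}|d_s|^2\le\kappa_t|z-z'||d_t|.$$
This proves uniqueness and $|d_t|\le\kappa_t|z-z'|$.

We prove existence by backward induction on $t$. For $\mathcal F_t$-measurable $u\in\mathcal L$, solve the later stages with input $u$, and let $G(u)$ be the resulting value of $\mathbb E_t\Phi_t$. Put $a=\mathbb E_t\eta$ and $b=\mathbb E_t[L(1+\kappa_{t+1})]$, where $\kappa_{T+1}=0$. By (4), (5) and the preceding estimate, almost surely,
$$\langle G(u)-G(u'),u-u'\rangle\ge a|u-u'|^2,\qquad |G(u)-G(u')|\le b|u-u'|.$$
Hence $u\mapsto(u-ab^{-2}G(u))_+$ contracts pointwise with factor $(1-a^2/b^2)^{1/2}$. Its iterates from zero converge almost surely and are dominated by $2|G(0)|/a\in\mathcal L$. The limit is a fixed point and therefore solves stage $t$.

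Finally, (5) with $x'=0$ and complementarity give
$$\mathbb E_t^\eta\sum_{s\ge t}\big(|x_s|^2-\kappa|x_s|\big)\le\kappa_t|x_{t-1}||x_t|.$$
For $t=1$, the Cauchy–Schwarz inequality gives the first bound. Using $|x_s|^2-\kappa|x_s|\ge-\kappa^2/4$ for $s>t$, we also obtain
$$|x_t|^2\le\kappa_t(1+|x_{t-1}|)|x_t|+T\kappa_t^2/4.$$
Thus $|x_t|\le\kappa_t(|x_{t-1}|+T)$, and by induction $|x_t|\le tT\kappa_*^t$. □

### 2.3 The effect of truncating the horizon

For $2\le H\le T$, keeping the first $H$ conditions and setting all later decisions to zero defines another filtered problem. We denote its solution, extended by zeros, by $x^H$. Two lemmas prepare the comparison of $x^H$ with $x$.

**Lemma 1** *Let $h_1\ge\dots\ge h_T\ge0$, $x,y\in\mathbb R^{nT}$ and $d=x-y$. Then*
$$\sum_t h_t^\nu\langle d_t,\Phi_t(x)-\Phi_t(y)\rangle\ge\eta\sum_th_t^\nu|d_t|^2-L\sum_{t<T}(h_t-h_{t+1})^\nu|d_t||d_{t+1}|.$$

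*Proof* Let $\nu=1$. Comparing $(x_1,\dots,x_t,y_{t+1},\dots,y_T)$ with $y$ gives
$$\sum_{s\le t}\langle d_s,\Phi_s(x)-\Phi_s(y)\rangle\ge\eta\sum_{s\le t}|d_s|^2-L|d_t||d_{t+1}|.$$
Multiply by $h_t-h_{t+1}$, with $h_{T+1}=0$, and sum over $t$.

Let $\nu=2$. Then $\Lambda(x)-\Lambda(y)=Ad$, where the averaged Hessian $A$ is symmetric and block tridiagonal, and $\eta I\preceq A\preceq LI$. With $z_t=h_td_t$, the left side equals
$$\langle z,Az\rangle+\sum_{t<T}(h_t-h_{t+1})^2\langle d_t,A_{t,t+1}d_{t+1}\rangle,$$
which gives the claim. □

We now construct adapted weights. Put
$$Z=\sum_{p\ge1}\Big(\frac{\kappa}{2m_p}\Big)^p,\qquad M_t=\mathbb E_t^\eta Z,$$
so that $\mathbb E^\eta Z\le1$ by (2). Define integer levels
$$P_1=\max\{4,\lceil\log M_1\rceil\},\qquad P_{t+1}=\max\{P_t+1,\lceil\log M_{t+1}\rceil\},$$
and let $\Delta_t=P_{t+1}-P_t\ge1$. The level rises at every stage, and jumps further when new information makes a large condition number much more likely. We have
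$$\kappa_t\le2e\,m_{P_t},\qquad \mathbb E_t^\eta e^{\Delta_t}\le2e,\qquad \mathbb E^\eta e^{P_1}\le e^4+e. \tag{6}$$
Indeed, on $\{P_t=p\}$ we have $M_t\le e^p$, and hence $\kappa_t\le(\mathbb E_t^\eta\kappa^p)^{1/p}\le2m_pM_t^{1/p}\le 2e\,m_p$. The other two bounds follow from $e^{\Delta_t}\le e(1+M_{t+1}e^{-P_t})$ and $e^{P_1}\le e^4+eM_1$.

With $c=1/100$, set
$$b_t=\exp\Big(-c\sum_{s<t}\kappa_s^{-1/\nu}\Big),\qquad g_t=b_t\,e^{-cS(P_t)}.$$

**Lemma 2** *For $w=b$ or $w=g$, and every adapted $d\in\mathcal L$,*
$$\mathbb E^\eta\sum_{t<T}\kappa(w_t-w_{t+1})^\nu|d_t||d_{t+1}|\le\frac12\,\mathbb E^\eta\sum_tw_t^\nu|d_t|^2.$$

*Proof* Let $a_t=\log(w_t/w_{t+1})$ and $\sigma_t=2\sinh(a_t/2)$, so that $w_t-w_{t+1}=\sigma_t\sqrt{w_tw_{t+1}}$. By (6),
$$0\le a_t\le c\kappa_t^{-1/\nu}+c\Delta_tm_{P_t}^{-1/\nu}\le0.07\,\Delta_t\kappa_t^{-1/\nu}.$$
Hence $\sigma_t\le a_te^{a_t/2}\le0.3\,e^{\Delta_t/8}\kappa_t^{-1/\nu}$. The conditional Cauchy–Schwarz inequality and (6) give
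$$\mathbb E_t^\eta[\kappa^2\sigma_t^{2\nu}]\le\kappa_t^2\,(\mathbb E_t^\eta\sigma_t^{4\nu})^{1/2}\le0.09\sqrt{2e}<\tfrac14 .$$
The $t$th summand in the lemma is at most
$$\kappa^2\sigma_t^{2\nu}w_t^\nu|d_t|^2+\tfrac14w_{t+1}^\nu|d_{t+1}|^2.$$
Since $w_t^\nu|d_t|^2$ is $\mathcal F_t$-measurable, integration and summation finish the proof. □

**Theorem 1** *For every filtered problem and $2\le H\le T$,*
$$\mathbb E|x_1-x_1^H|\le Ce^{-S(H)/200}.$$

*Proof* Let $z$ be either $x$ or $x^H$. In both cases $\mathbb E_t\langle z_t,\Phi_t(z)\rangle=0$ for all $t$. Lemmas 1 and 2, applied to $z$ and $0$ with weights $b$, give
$$\tfrac12\,\mathbb E^\eta\sum_tb_t^\nu|z_t|^2\le\mathbb E^\eta\sum_tb_t^\nu\kappa|z_t|.$$
Moreover, $\sum_tb_t^\nu\le\sum_{j\ge0}e^{-cj/\kappa_*}\le101\kappa_*$. By the Cauchy–Schwarz inequality and (3),
$$\mathbb E^\eta\sum_tb_t^\nu|z_t|^2\le404\,\mathbb E^\eta[\kappa^2\kappa_*]\le C. \tag{7}$$

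Now let $d=x-x^H$, $\theta=e^{-cS(H)}$ and
$$h_t=b_t\big(e^{-cS(P_t)}-\theta\big)_+.$$
These weights are adapted and nonincreasing. They vanish for $t>H$ because $P_t\ge t$. Therefore (4) gives
$$\mathbb E\sum_th_t^\nu\langle d_t,\Phi_t(x)-\Phi_t(x^H)\rangle\le0.$$
The sequence $g_t-h_t=b_t\min\{e^{-cS(P_t)},\theta\}$ is nonincreasing, so $h_t-h_{t+1}\le g_t-g_{t+1}$. Lemmas 1 and 2 now imply
$$\mathbb E^\eta\sum_th_t^\nu|d_t|^2\le\tfrac12\,\mathbb E^\eta\sum_tg_t^\nu|d_t|^2.$$
Since $h_t^\nu\ge g_t^\nu-\nu\theta b_t^\nu$, it follows from (7) that
$$\mathbb E^\eta\sum_tg_t^\nu|d_t|^2\le2\nu\theta\,\mathbb E^\eta\sum_tb_t^\nu|d_t|^2\le C\theta.$$
Finally, $1/\eta\le\kappa$ and $g_1^{-\nu}\le e^{P_1/2}$. Using (6), we obtain
$$\mathbb E|d_1|\le\big(\mathbb E^\eta[g_1^\nu|d_1|^2]\big)^{1/2}\big(\mathbb E^\eta[\kappa^2e^{P_1/2}]\big)^{1/2}\le C\sqrt\theta .\qquad\square$$

## 3 Conditional sampling for multistage SNCPs

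Choose a root-to-leaf path uniformly at random, independently of the sampled values. Its data $\hat\xi$ have the same law as $\xi$. Let $\mathcal G_t$ be generated by the entire tree and the first $t$ nodes of this path. Conditioning $\Phi_t$ on $\mathcal G_t$ averages it over the children of the current node. Thus the SAA problem is the filtered problem with mapping $\Lambda(\cdot,\hat\xi)$ and filtration $(\mathcal G_t)$. Proposition 1 supplies a solution. By (4) and strong monotonicity, almost every tree has no other solution.

**Theorem 2** *Consider a problem in $\mathcal C_\nu$. Let $H\ge2$ be an integer, and suppose that $N_t\ge N$ for $t\le\min\{H,T-1\}$. The remaining sample sizes are arbitrary. Then*
$$\mathbb E|\tilde x_1-x_1^*|\le C\Big(e^{-S(H)/200}+\frac{H\,m_{8H}^{5/2}}{\sqrt N}\Big).$$
*If $H\ge T$, the first term can be omitted.*

*Proof* The second term increases with $H$, so we may assume $H\le T$. Let $y$ and $\tilde y$ solve the true and sampled problems truncated at $H$. Theorem 1 bounds both truncation errors, and these vanish if $H=T$. It remains to compare $\tilde y$ with $y$.

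We first bound a moment of $\Phi_t(y)$ of order slightly above two. Define $q,q'\in(2,4)$ by
$$\frac1q=\frac12-\frac1{8H},\qquad\frac1{q'}=\frac12-\frac1{4H},$$
and put $W=\sqrt\eta\,(1+|y|)$. Proposition 1 and (3) give
$$\|W\|_2\le1+\sqrt H\,m_2,\qquad\|W\|_4^4\le64H^{12}m_{4H}^{4H}.$$
By interpolation,
$$\|W\|_{q'}\le\|W\|_2^{1-1/H}\|W\|_4^{1/H}\le C\sqrt H\,m_{4H}.$$
Since $|\Phi_t(y)|\le L(1+|y|)\le\kappa W$, Hölder's inequality yields
$$\|\Phi_t(y)\|_q\le\|\kappa\|_{8H}\|W\|_{q'}\le C\sqrt H\,m_{8H}^2. \tag{8}$$

Evaluate the policy $y$ along $\hat\xi$. For $t\le H$, let $r_t$ be the average of $\Phi_t(y)$ over the children of the current node, minus its true conditional mean. If $t=T$, set $r_t=0$. For $t<T$, given $\hat\xi_{[t]}$, the vector $r_t$ is an average of $N_t$ independent, identically distributed, centered vectors. The Marcinkiewicz–Zygmund inequality in Hilbert space bounds the $L^q$ norm of such an average by $N_t^{-1/2}$ times that of one summand, up to an absolute constant for $2\le q\le4$. Hence (8) gives
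$$\|r_t\|_q\le C\sqrt{H/N}\;m_{8H}^2.$$

Let $d=\tilde y-y$. By (4) and strong monotonicity,
$$\mathbb E[\eta|d|^2]\le-\sum_{t\le H}\mathbb E\langle d_t,r_t\rangle.$$
The Cauchy–Schwarz and Hölder inequalities then imply
$$\mathbb E[\eta|d|^2]\le\sum_{t\le H}\mathbb E[\kappa|r_t|^2]\le m_{4H}\sum_{t\le H}\|r_t\|_q^2\le\frac{CH^2m_{8H}^5}{N}.$$
The result follows from $\mathbb E|d_1|\le(m_1\mathbb E[\eta|d|^2])^{1/2}$. □

In particular, the rate is $O(N^{-1/2})$ for each fixed $T$, whatever the sequence $(m_p)$. The lower bounds below therefore arise from letting $T$ grow.

## 4 Examples and lower bounds

### 4.1 Construction of the examples

Take parameters $(\delta_j,\pi_j)\in(0,1]^2$, $j=1,\dots,J$, which we call steps. Let $\alpha_0=1,\alpha_1,\dots,\alpha_J$ be a Markov chain on $\{0,1\}$ in which $0$ is absorbing and
$$\mathbb P(\alpha_j=1\mid\alpha_{j-1}=1)=\pi_j.$$
Set $\alpha_{J+1}=0$. Put $\lambda_j=\delta_j$ if $\alpha_j=1$, and $\lambda_j=1$ otherwise.

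For $\nu=1$, there are $2J+1$ stages with scalar decisions $u_0,v_1,u_1,\dots,v_J,u_J$. The value $\alpha_j$ is revealed just before $v_j$ is chosen. The components of $\Lambda$ are
$$\begin{aligned}
u_0:&\quad u_0-1+\alpha_1v_1,\\
v_j:&\quad \lambda_jv_j-\alpha_j(u_{j-1}-\sqrt{\pi_j}\,u_j),\\
u_j:&\quad \lambda_ju_j-\alpha_j\sqrt{\pi_j}\,v_j+\alpha_{j+1}v_{j+1}.
\end{aligned} \tag{9}$$
The matrix is diagonal plus skew-symmetric, and all coefficients lie in $[-1,1]$.

For $\nu=2$, there are $J+1$ stages with decisions $u_0,\dots,u_J$, and $\alpha_j$ is revealed just before $u_j$ is chosen. We take $\Lambda$ to be the gradient of
$$\frac12u_0^2-u_0+\frac12\sum_{j=1}^J\Big[\frac{\alpha_j}{\delta_j}(u_{j-1}-\sqrt{\pi_j}\,u_j)^2+\lambda_ju_j^2\Big].$$
Its components are the $u$-components of (9), with $v_j$ standing for $\alpha_j(u_{j-1}-\sqrt{\pi_j}u_j)/\delta_j$.

In both cases Assumption 1 holds with
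$$\eta=\min_j\lambda_j,\qquad L=5\eta^{1-\nu},\qquad\kappa=5\eta^{-\nu}.$$
For $y\ge0$, define
$$\varphi_j(y)=\Big(\frac{\delta_j}{\pi_j}+\frac1{\delta_j+y}\Big)^{-1},\qquad\Psi_k(y)=\frac1{1+\varphi_1\circ\dots\circ\varphi_k(y)}.$$
Each $\varphi_j$ is increasing and concave, and each $\Psi_k$ is decreasing.

**Lemma 3** *The following assertions hold.*

(i) *The true first-stage solution is $x_1^*=\Psi_J(0)$.*

(ii) *There are random variables $Y_0,\dots,Y_J\ge0$ with $Y_J=0$, $\tilde x_1=1/(1+Y_0)$,*
$$\mathbb EY_{j-1}\le\mathbb E\varphi_j(Y_j)\qquad\text{and}\qquad\mathbb P(Y_{j-1}>0)\le\pi_j\max_tN_t.$$
*Consequently, $\mathbb E\tilde x_1\ge\Psi_k(\mathbb EY_k)$ for $1\le k\le J$.*

(iii) *For $0\le y\le y'\le1$,*
$$\Psi_k(y)-\Psi_k(y')\ge\frac{y'-y}4\exp\Big(-4\sum_{j\le k}\frac{\delta_j}{\pi_j}\Big).$$

*Proof* Call a node live if the latest observed value of the chain is 1. We set the decisions at all other nodes to zero and make every conditional mean in (1) vanish.

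We show by backward induction that, at a live $u_j$-node, the conditional mean of $\alpha_{j+1}v_{j+1}$ is $Yu_j$, where $Y\ge0$ depends only on the subtree. For $j=J$ this holds with $Y=0$. Given the claim for $j$, the $u_j$-equation reads
$$(\delta_j+Y)u_j=\sqrt{\pi_j}\,v_j.$$
Substitution in the $v_j$-equation gives
$$v_j=u_{j-1}\Big[\operatorname{avg}\frac{\pi_j}{\varphi_j(Y)}\Big]^{-1}. \tag{10}$$
For $\nu=1$ the average is over the children of the $v_j$-node, and for $\nu=2$ it has a single term. Averaging $\alpha_jv_j$ proves the claim for $j-1$. At the root we obtain $u_0=1/(1+Y)$. All resulting decisions are nonnegative, so they form the unique solution.

In the true problem, the coefficients are deterministic and follow the recursion $Y\mapsto\varphi_j(Y)$. This proves (i).

In the sampled problem, let $Y_j$ have the law of the coefficient at a live $u_j$-node, with $Y_0$ the root coefficient. By convexity of $s\mapsto1/s$, the coefficient of $u_{j-1}$ in (10) is at most $\operatorname{avg}\varphi_j(Y)/\pi_j$. Each child of a live $u_{j-1}$-node is live with probability $\pi_j$, and the coefficient at that node vanishes if no child is live. This gives both inequalities in (ii). Jensen's inequality gives the consequence.

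For (iii), the function $1/\Psi_k$ is the fractional linear map with matrix
$$\begin{pmatrix}1&1\\0&1\end{pmatrix}\prod_{j=1}^k\left[\begin{pmatrix}1&0\\\delta_j/\pi_j&1\end{pmatrix}\begin{pmatrix}1&\delta_j\\0&1\end{pmatrix}\right].$$
This matrix has determinant one. Its first row $(a,b)$ is nonnegative, and submultiplicativity of the maximum row sum gives $a+b\le2\exp(2\sum_{j\le k}\delta_j/\pi_j)$. The claim follows from
$$\Psi_k(y)-\Psi_k(y')=\frac{y'-y}{(ay+b)(ay'+b)}.\qquad\square$$

The next lemma fits the parameters to the moment bounds. For $p_0\in\{0,1,\dots,\infty\}$, put
$$\bar\delta_j=\sup_{p\in\mathbb N,\ 1\le p\le p_0}\Big(\frac{20}{m_p}\Big)^{1/\nu}2^{-j/(2\nu p)}\in[0,1],$$
where an empty supremum is zero.

**Lemma 4** *We have $\sum_{j\ge1}\bar\delta_j\le480\,S(p_0)$. Suppose that, for some $k\le J$, the steps satisfy $\delta_j\ge\bar\delta_j$ and $\pi_j\le1/2$ for $j\le k$, and $\delta_j\ge\delta_k$ for $j>k$. Then $\|\kappa\|_p\le m_p$ for all positive integers $p\le p_0$.*

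*Proof* Group the indices $p$ into the blocks $[2^i,2^{i+1})$. Since $(m_p)$ is nondecreasing,
$$\sum_j\bar\delta_j\le20\sum_{2^i\le p_0}m_{2^i}^{-1/\nu}\sum_{j\ge1}2^{-j/2^{i+3}}\le240\sum_{2^i\le p_0}2^im_{2^i}^{-1/\nu}\le480\,S(p_0).$$
Under the stated conditions, $\kappa=5\max\{1,\max_{j\le k}\alpha_j\delta_j^{-\nu}\}$. For $j\le k$ and $p\le p_0$, we have $\mathbb P(\alpha_j=1)\le2^{-j}$ and $5\delta_j^{-\nu}\le(m_p/4)2^{j/(2p)}$. Therefore
$$\mathbb E\kappa^p\le(m_p/4)^p\sum_{j\ge0}2^{-j/2}\le m_p^p.\qquad\square$$

### 4.2 Lower bounds

**Theorem 3** *Suppose that $\sum_pm_p^{-1/\nu}<\infty$. There are $\varepsilon_0>0$ and numbers $\beta_T>0$ with $\beta_T^{1/T}\to0$ such that the following holds. For every $T\ge5$, the class $\mathcal C_\nu$ contains an affine $T$-stage problem with $n=1$ and finite support for which, for all sample sizes,*
$$\mathbb E\tilde x_1-x_1^*\ge2\varepsilon_0-\beta_T\prod_{t<T}N_t.$$
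*For $\nu=1$, all its coefficients lie in $[-1,1]$.*

*Proof* Take $p_0=\infty$ and $\delta_j=\bar\delta_j$. This sequence is summable by Lemma 4. Set
$$\pi_j=\min\Big\{\frac12,\Big(\sum_{i\ge j}\delta_i\Big)^{1/2}\Big\}.$$
Then $\pi_j\to0$ and $D=\sum_j\delta_j/\pi_j<\infty$.

Use the first $k$ of these steps, followed by the step $(1,1)$. By Lemma 4 this problem belongs to $\mathcal C_\nu$, and by Lemma 3(i) we have $x_1^*=\Psi_k(1/2)$.

Let $\tilde x_1'$ be the SAA solution on the same tree with the last step removed. Lemma 3(ii) gives $\mathbb E\tilde x_1'\ge\Psi_k(0)$. Both SAA solutions lie in $[0,1]$, and they coincide unless some sampled scenario has $\alpha_k=1$. A union bound and Lemma 3(iii) give
$$\mathbb E\tilde x_1-x_1^*\ge\frac{e^{-4D}}8-\pi_1\cdots\pi_k\prod_{t<T}N_t.$$

Take $k=T-2$ if $\nu=2$, and $k=\lfloor(T-3)/2\rfloor$ if $\nu=1$. In the latter case, append an uncoupled stage $\Phi_T=x_T$ when $T$ is even. The assertion holds with $\varepsilon_0=e^{-4D}/16$ and $\beta_T=\pi_1\cdots\pi_k$. □

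Let $R_\nu(N)$ be the supremum of $\mathbb E|\tilde x_1-x_1^*|$ over $\mathcal C_\nu$ when every $N_t$ equals $N$. The next bound also applies when Carleman's condition holds.

**Theorem 4** *If $m_p\to\infty$, then for every $N\ge1$,*
$$R_\nu(N)\ge\frac{e^{-8}}{112}\exp\Big(-3840\sum_{p:\ m_p<20(14N)^\nu}m_p^{-1/\nu}\Big).$$

*Proof* Put $\rho=1/(14N)$, and let $p_0$ be the number of indices with $m_p<20\rho^{-\nu}$. Since $p_0$ is finite, there is a first index $k\ge1$ with $\bar\delta_k\le\rho$. Use the steps $(\max\{\bar\delta_j,\rho\},1/2)$ for $j\le k$, followed by
$$(1,1),\qquad(\rho,\rho),\qquad(1,1).$$
Lemma 4 gives (2) for $p\le p_0$. For $p>p_0$, it follows from $\kappa\le5\rho^{-\nu}\le m_p$.

We have $\varphi_{k+3}(0)=1/2$, $\varphi_{k+2}(1/2)\ge1/3$ and $\varphi_{k+1}(1/3)=4/7$. Hence $x_1^*\le\Psi_k(4/7)$.

On the other hand, Lemma 3(ii) gives $\mathbb P(Y_{k+1}>0)\le N\rho=1/14$. Since $\varphi_{k+1}(0)=1/2$ and $\varphi_{k+1}\le1$, we obtain $\mathbb EY_k\le15/28$. Thus $\mathbb E\tilde x_1\ge\Psi_k(15/28)$.

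Now apply Lemma 3(iii), with $4/7-15/28=1/28$ and $\sum_{j\le k}\delta_j/\pi_j\le2(480S(p_0)+1)$. □

### 4.3 The threshold and the rates

Let $K_\nu(T,\varepsilon)$ be the least number of scenarios $\prod_{t<T}N_t$ among sample sizes that guarantee $\mathbb E|\tilde x_1-x_1^*|\le\varepsilon$ for all $T$-stage problems in $\mathcal C_\nu$.

**Theorem 5** *Let $\nu\in\{1,2\}$ and let $20\le m_1\le m_2\le\cdots$ be finite.*

(a) *If $\sum_pm_p^{-1/\nu}=\infty$, then $R_\nu(N)\to0$ as $N\to\infty$, and $\sup_TK_\nu(T,\varepsilon)<\infty$ for every $\varepsilon>0$.*

(b) *If $\sum_pm_p^{-1/\nu}<\infty$, then there is $\varepsilon_0>0$ such that $\inf_NR_\nu(N)\ge2\varepsilon_0$ and $K_\nu(T,\varepsilon_0)^{1/T}\to\infty$ as $T\to\infty$.*

*Proof* For (a), choose first $H$ and then $N$ so that the bound in Theorem 2 is at most $\varepsilon$. This proves $R_\nu(N)\to0$. Taking $N_t=N$ for $t\le H$ and $N_t=1$ afterwards uses at most $N^H$ scenarios.

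For (b), Theorem 3 gives $R_\nu(N)\ge2\varepsilon_0-\beta_TN^{T-1}$ and $K_\nu(T,\varepsilon_0)\ge\varepsilon_0/\beta_T$. Let $T\to\infty$. □

**Corollary 1** *Let $m_p=(A\ell_p)^\nu$ with $A\ge20$. There are absolute constants $c_1,c_2>0$ such that the following bounds hold for $N\ge3$, with implied constants independent of $N$.*

(a) *If $\ell_p=p^\gamma$ with $0\le\gamma<1$, then $R_\nu(N)\lesssim N^{-1/2}(\log N)^{6/(1-\gamma)}$.*

(b) *If $\ell_p=p$, then $N^{-c_1/A}\lesssim R_\nu(N)\lesssim N^{-c_2/A}$.*

(c) *If $\ell_p=p\log(ep)$, then $(\log N)^{-c_1/A}\lesssim R_\nu(N)\lesssim(\log N)^{-c_2/A}$.*

*Proof* In (a), $S(H)\ge H^{1-\gamma}/A$, and we apply Theorem 2 with $H=\lceil(100A\log N)^{1/(1-\gamma)}\rceil$.

In (b) and (c), $A\,S(H)$ equals $\log H+O(1)$ and $\log\log H+O(1)$, respectively. The upper bounds follow from Theorem 2 with $H=\lceil N^{1/24}\rceil$. The lower bounds follow from Theorem 4, whose sum involves only $p<14N$. □

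*Remark 1* For fixed $T$, each example has bounded moduli. By Proposition 1, its true and sampled solutions lie in a compact set independent of the sample sizes. The examples are therefore consistent with the fixed-horizon theorem of [5]. They show that such convergence need not be uniform in the horizon, even when all moments of $\kappa$ are bounded uniformly in $T$.

*Remark 2* The obstruction also affects other sampling methods. In the proof of Theorem 3, take $\delta_j=4^{-j}$ and $\pi_j=2^{-j}$. Then $D=1$ and
$$\mathbb E\kappa^p\le5^p\sum_{j\ge0}2^{2\nu jp-j^2/2}\le\big(20\cdot4^{\nu^2p}\big)^p,$$
which is lognormal moment growth. Keep $\Lambda$, but change the survival probability of the last step from 1 to 0. This moves $x_1^*$ from $\Psi_k(1/2)$ to $\Psi_k(0)$, that is, by at least $2\varepsilon_0$.

Consider any method that learns the law of $\xi$ only through conditional draws at histories it has already generated. With at most $2^k/3$ draws, it observes $\alpha_k=1$ with probability at most $1/3$. Otherwise it behaves identically on the two problems. On one of them, its error is therefore at least $\varepsilon_0$ with probability at least $1/3$.

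## 5 Concluding remarks

For adjacent-stage SNCPs satisfying Assumption 1 and the moment bounds (2), Carleman's condition decides whether conditional sampling converges uniformly in the number of stages. At sufficiently high fixed accuracy, the worst-case number of scenarios is either bounded in $T$ or superexponential in $T$. Gradient problems tolerate heavier tails than general equilibrium problems.

The threshold is exact, but the constants in the exponents of Corollary 1 do not match, and we have not determined their best values. Our estimates concern the mean first-stage error. Whether the same condition governs almost sure convergence uniformly in the horizon remains open.
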